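\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Ab}{\mathcal A}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title[The cost of fast $m$-step multiplicative controls]{A lower bound with optimal constants for the cost of fast $m$-step multiplicative controls of a class of degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a one-dimensional degenerate reaction-diffusion equation with a globally Lipschitz nonlinearity vanishing at zero. The degeneracy satisfies an integrability condition that admits the diffusion coefficients $(1-x^2)^\eta$, $0<\eta<2$. The control is the reaction coefficient, and it is static on each of $m$ time intervals. We prove that steering a nonnegative state, in time $T\to0$, close enough to a target with mass at intrinsic distance at least $D$ from the initial support requires an amplitude of at least $(1-o(1))D^2/(v_mT)^2$. Here $v_m$ is the value of an explicit minimax problem, $v_1=4/\pi$, and $2-v_m$ is comparable to $2^{-m}$. Gaussian estimates give only $2$ in place of $v_m$. For diffusion coefficients that are $C^2$ in the interior, and for an explicit class of initial and target states, we construct $m$-step controls that attain the bound asymptotically. So every $v_m$ is optimal.
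\end{abstract}

\maketitle

\section{Introduction}
Let us fix a diffusion coefficient $a$ that is positive in $(-1,1)$ and vanishes at $\pm1$. We study the equation
$$u_t-(a(x)u_x)_x=\alpha(x,t)u+f(x,t,u),$$
in which the coefficient $\alpha$ is the control. The main theorem of Floridia \cite{F} states that any nonzero nonnegative state can be steered close to any nonnegative target, in any time, by a control made of two static steps. We ask how large such a control has to be, and how its size depends on the number of steps.

Under the constraint $|\alpha|\le M$, mass travels at speed at most $2\sqrt M$. The constant control $M$ achieves this speed, but it leaves an exponentially large state behind the front. A control that reaches a given target must prevent or remove this excess. We show that, with $m$ static steps, this lowers the best speed to $v_m\sqrt M$ with $v_m<2$, and we determine $v_m$ for every $m$.

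\subsection{Problem formulation}
Consider the problem
\begin{equation}\label{P}
\begin{cases}
u_t-(au_x)_x=\alpha(x,t)u+f(x,t,u)&\text{in }(-1,1)\times(0,T),\\
u(\cdot,0)=u_0\in L^2(-1,1),&u_0\ge0,\ u_0\ne0,
\end{cases}
\end{equation}
under the following standing assumptions, which include the boundary conditions.
\begin{enumerate}
\item[(Lip)] $f$ is measurable, $f(x,t,0)=0$, and $|f(x,t,u)-f(x,t,u')|\le\nu|u-u'|$.
\item[(Deg)] $a\in C([-1,1])\cap C^1(-1,1)$, $a>0$ in $(-1,1)$, $a(\pm1)=0$, and the function $\xi_a(x)=\int_0^x1/a$ belongs to $L^\gamma(-1,1)$ for some $\gamma>1$. There are two cases.
\begin{itemize}
\item (WDeg): $1/a\in L^1$. We impose $\beta_0u+\beta_1au_x=0$ at $-1$ and $\gamma_0u+\gamma_1au_x=0$ at $1$, where $(\beta_0,\beta_1)$ and $(\gamma_0,\gamma_1)$ are nonzero and $\beta_0\beta_1\le0\le\gamma_0\gamma_1$.
\item (SDeg): $1/a\notin L^1$. We impose $au_x=0$ at $\pm1$.
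\end{itemize}
\end{enumerate}
Assumption (Lip) covers the nonlinearities of \cite{F} with growth exponent $1$. For superlinear ones see Remark \ref{super}.

\begin{definition}
A bounded function $\alpha$ is an \emph{$m$-step control} if there are times $0=t_0<\dots<t_m=T$ such that $\alpha$ is independent of $t$ on each $(t_{k-1},t_k)$. Given $u_0$, a nonnegative target $u^*\in L^2(-1,1)$ and $\varepsilon>0$, the \emph{cost} is
$$\Cost_m(T,\varepsilon)=\inf\big\{\|\alpha\|_\infty:\ \alpha\text{ is an $m$-step control},\ \|u(T)-u^*\|_{L^2}<\varepsilon\big\},$$
with $\inf\emptyset=\infty$. The switching times are free.
\end{definition}

The intrinsic distance, and the distance from the initial support, are
$$d(x,x')=\Big|\int_x^{x'}a^{-1/2}\Big|,\qquad \rho(x)=d(x,\supp u_0).$$
Supports are taken in $(-1,1)$.

\subsection{Main results}
For $0\le q\le1$ let
$$\chi(q)=q\cot\frac{\pi q}2,\qquad J(q)=q^2+\frac2\pi\chi(q),$$
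where $\chi(0)=2/\pi$. We define
\begin{equation}\label{vm}
v_m=\min_{p_0>\dots>p_{m-1}>p_m=0}\ \max_{1\le k\le m}\Psi_k,\qquad
\Psi_k=\frac2{p_{k-1}}-\frac1{p_0}+p_{k-1}J\Big(\frac{p_k}{p_{k-1}}\Big).
\end{equation}

\begin{proposition}\label{size}
The minimum in \eqref{vm} is attained, $v_1=4/\pi$, and
$$\tfrac13\,2^{-m}\le2-v_m\le4\cdot2^{-m}\qquad\text{for all }m\ge1.$$
\end{proposition}

Numerically $v_2\approx1.71$ and $v_3\approx1.89$; these values are not used in the proofs. The first theorem is the lower bound. It holds for all nonnegative data.

\begin{theorem}\label{T1}
Assume (Lip) and (Deg), and let $v>v_m$. There are $C,N,\kappa>0$ with the following property. For all $T\in(0,1]$, $M\ge1$, $R>0$, all nonzero $u_0\ge0$ and all $m$-step controls with $|\alpha|\le M$,
\begin{equation}\label{main}
\|u(T)\|_{L^2(\rho\ge R)}\le C\big(M(1+R)\big)^Ne^{-\kappa\sqrt M(R-vT\sqrt M)}\max\{\|u_0\|_{L^2},\|u(T)\|_{L^2}\}.
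\end{equation}
Consequently, if $0<\varepsilon<\|u^*\|_{L^2(\rho\ge R)}$, then
\begin{equation}\label{liminf}
\liminf_{T\to0}T^2\Cost_m(T,\varepsilon)\ge R^2/v_m^2 .
\end{equation}
\end{theorem}

The second theorem shows that no $v_m$ can be replaced by a smaller number.

\begin{theorem}\label{T2}
Assume (Lip), (Deg) and $a\in C^2(-1,1)$. There are numbers $\theta_m\in(0,1]$, depending only on $m$ and with $\theta_1=1$, such that the following holds. Let $-1<x_0<x_1<1$ and $D=d(x_0,x_1)$. Suppose that
\begin{itemize}
\item $u_0\ge0$ is bounded, vanishes on $(x_0,1)$, and is bounded below by a positive constant on a left neighbourhood of $x_0$;
\item $u^*\ge0$ is in $L^2$ and vanishes outside $\{x\in[x_0,x_1]:d(x,x_1)\le\theta_mD\}$.
\end{itemize}
Then $\limsup_{T\to0}T^2\Cost_m(T,\varepsilon)\le D^2/v_m^2$ for every $\varepsilon>0$. If also $x_1\in\supp u^*$, then
$$\lim_{\varepsilon\to0}\liminf_{T\to0}T^2\Cost_m(T,\varepsilon)=\lim_{\varepsilon\to0}\limsup_{T\to0}T^2\Cost_m(T,\varepsilon)=\frac{D^2}{v_m^2}.$$
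\end{theorem}

For these data the cost exceeds the Gaussian bound $D^2/(4T^2)$ by the factor $4/v_m^2$. This factor is $\pi^2/4$ for a static control and about $1.37$ for two steps. It is never $1$, and bringing it down to $1+\delta$ takes $\log_2(1/\delta)+O(1)$ steps.

\subsection{Outline of the paper}
Section \ref{S2} contains the functional setting and two a priori estimates. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S3}. Section \ref{S4} treats the Budyko--Sellers coefficient and lists open problems. The minimax problem \eqref{vm} is analysed in the appendix, Section \ref{S5}.

\subsection{State of the art in multiplicative controllability and Gaussian estimates}
Nonnegative approximate controllability by multiplicative controls goes back to Khapalov \cite{K}. For degenerate equations it was obtained in large time by Cannarsa and Floridia \cite{CF} and by Floridia \cite{F1}. Arbitrary times are treated in \cite{F}, and in \cite{F2} for uniformly parabolic equations in several dimensions. Sign-changing states are studied in \cite{CFK,FNT}, and small-time controllability with finitely many control profiles in \cite{DPU}. We know of no earlier determination of the optimal amplitude, or of its dependence on the number of steps. For additive controls, the distance to the control region enters the cost of fast controls through Gaussian bounds; see Miller \cite{Mi}.

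The controls in \cite{F} have size inversely proportional to the lengths of the steps. They are built from positive approximations $u_0^\varepsilon,u^*_\varepsilon$ of the data and a constant $S$ such that $u^*_\varepsilon\le Su_0^\varepsilon$ and $S\|u_0^\varepsilon-u_0\|_{L^2}$ is a small fraction of $\varepsilon$. Such a choice is possible only if the norm of $u^*$ on $\{u_0=0\}$ is less than $\varepsilon$. The bound \eqref{liminf} concerns data for which this fails, and it shows that amplitudes of order $1/T$ are then insufficient. We do not use the controllability theorem of \cite{F}.

The best previous lower bound that we know of for this problem is the one given by the Davies--Gaffney estimate \cite{Da}, namely \eqref{liminf} with $2$ in place of $v_m$. Our improvement uses the Phragm\'en--Lindel\"of method of Coulhon and Sikora \cite{CS}. The new ingredient is a change of the complex time variable that brings in the norm of the final state. Information at the final time is also used to obtain optimal Gaussian bounds, for a different question, by Escauriaza, Kenig, Ponce and Vega \cite{EKPV}. The construction uses the Hamilton--Jacobi description of fronts due to Freidlin \cite{Fr} and to Evans and Souganidis \cite{ES}, and the classical Appell transformation for a quadratic potential.

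\section{Well-posedness and a priori estimates}\label{S2}
From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2((-1,1),dx)$. The letters $C,N,\kappa$ denote positive constants that may change from line to line.

\subsection{Weighted Sobolev spaces and solutions}
Let $H^1_a$ be the space of locally absolutely continuous $w$ with $\|w\|_{1,a}^2=\|w\|^2+\|\sqrt a\,w_x\|^2<\infty$. The operator $Aw=(aw_x)_x$, with the boundary conditions in (Deg), is self-adjoint and nonpositive. The form $\E(w,\psi)$ of $-A$ is $\int aw_x\psi_x$ plus the Robin boundary form, which is nonnegative. Its domain $\mathcal V$ consists of the functions in $H^1_a$ that vanish at the Dirichlet endpoints, if there are any.

By the standard variational theory, \eqref{P} has a unique solution in $C([0,T];L^2)\cap L^2(0,T;\mathcal V)$. Testing with negative parts shows that it is nonnegative and that, for $f=0$, it is nondecreasing in $\alpha$ and $u_0$. Let $u_{\rm lin}$ be the solution for $f=0$. Since $|f|\le\nu u$,
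$$e^{-\nu t}u_{\rm lin}\le u\le e^{\nu t}u_{\rm lin}.$$
So it suffices to prove both theorems for $f=0$, \emph{which we assume in all the proofs}.

\subsection{Some further estimates}
Let $\Theta(x,t)$ be bounded and Lipschitz with respect to $t$ and the distance $d$. Testing the equation with $e^{-\Theta}\psi$, $\psi\in\mathcal V$, shows that $w=e^{-\Theta}u$ satisfies
\begin{equation}\label{weak}
\langle w_t,\psi\rangle+\E(w,\psi)+\int a\Theta_x(w\psi_x-w_x\psi)=\int(\alpha+a\Theta_x^2-\Theta_t)w\psi .
\end{equation}
In particular $\|w(t)\|$ is nonincreasing if $\Theta_t\ge\alpha+a\Theta_x^2$. Suppose that $\alpha=\alpha(x)\le0$ and that the supports of $g,\psi\in L^2$ are at distance at least $r$. The choice $\Theta=p^2t-p\min\{r,d(\cdot,\supp g)\}$, optimized in $p$, gives the Davies--Gaffney estimate
\begin{equation}\label{DG}
|\langle e^{t(A+\alpha)}g,\psi\rangle|\le e^{-r^2/(4t)}\|g\|\|\psi\|.
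\end{equation}

The next lemma limits the rate at which a control can remove an excess.

\begin{lemma}\label{back}
Let $T\le1$, $M\ge1$, $|\alpha|\le M$ and $B=\max\{\|u_0\|,\|u(T)\|\}$. Then $\|u(t)\|\le CM^Ne^{M(T-t)}B$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
From $|w(x)|\le|w(0)|+|\xi_a(x)|^{1/2}\|\sqrt a\,w_x\|$ we see that $H^1_a$ embeds in $L^{2\gamma}$, and compactly in $L^2$. Let $e_1>0$ be a first eigenfunction, $Ae_1=-\lambda_1e_1$. In case (SDeg) it is constant. In case (WDeg) it is a concave function of the bounded variable $\xi_a$. In both cases $e_1\ge\kappa(1-|x|)$.

For $0\le w\in\mathcal V$, H\"older's inequality gives $\|w\|_{L^{1/3}}\le\|1/e_1\|_{L^{1/2}}\langle w,e_1\rangle$. We interpolate $L^2$ between $L^{1/3}$ and $L^{2\gamma}$ and use Young's inequality to get
$$(3M+1)\|w\|^2\le\|w\|_{1,a}^2+CM^N\langle w,e_1\rangle^2.$$
Since $u\ge0$, we have $\frac d{dt}\langle u,e_1\rangle\ge-(M+\lambda_1)\langle u,e_1\rangle$. Thus $\langle u(t),e_1\rangle\le Ce^{M(T-t)}B$, and
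$$\frac12\frac d{dt}\|u\|^2\le M\|u\|^2-\E(u,u)\le-2M\|u\|^2+CM^Ne^{2M(T-t)}B^2.$$
Integrating from $0$ to $t$ gives the claim.
\end{proof}

\section{Proof of the main results}\label{S3}

\subsection{The lower bound}
We use the following case of \cite[Proposition 2.2]{CS}. Let $G$ be holomorphic with $|G|\le1$ on $\{\re\zeta>0\}$. If $|G(\zeta)|\le Ce^{-\lambda/\zeta}$ for all real $\zeta>0$, where $\lambda\ge0$, then $|G(\zeta)|\le e^{-\lambda/\zeta}$ for all real $\zeta>0$.

\begin{lemma}\label{three}
Let $H=A+\alpha(x)$, with $\alpha$ bounded and $\alpha\le M$. Let the supports of $g,\psi\in L^2$ be at distance at least $r\ge0$. For all $\tau>0$ and $0<q<1$,
$$|\langle e^{\tau H}g,\psi\rangle|\le\exp\Big(-\frac{q\,r^2}{4\tau J(q)}\Big)\big(e^{M\tau}\|g\|\big)^q\,\|e^{\tau H}g\|^{1-q}\,\|\psi\|.$$
\end{lemma}

\begin{proof}
We may assume $M=0$ and $\|g\|=\|\psi\|=1$. Write $\|e^{\tau H}g\|=e^{-\beta}$, with $\beta\ge0$. By the spectral theorem and H\"older's inequality,
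\begin{equation}\label{logc}
\|e^{zH}g\|\le e^{-\beta\theta}\qquad\text{if }0\le\theta\le1\text{ and }\re z\ge\theta\tau.
\end{equation}
The function $\Lambda(\zeta)=\frac2\pi\arctan\zeta$ is holomorphic for $\re\zeta>0$, and there $0<\re\Lambda<1$. Set $\zeta_0=\cot(\pi q/2)$ and
$$z(\zeta)=\tau\big(\Lambda(\zeta)+q\zeta/\zeta_0\big),\qquad G(\zeta)=e^{\beta\Lambda(\zeta)}\langle e^{z(\zeta)H}g,\psi\rangle.$$
Since $\re z\ge\tau\re\Lambda$, \eqref{logc} gives $|G|\le1$. For real $\zeta>0$ we have $0<z(\zeta)\le z'(0)\zeta$, so \eqref{DG} gives $|G(\zeta)|\le e^\beta\exp(-r^2/(4z'(0)\zeta))$. By the quoted result the factor $e^\beta$ can be dropped. We conclude by taking $\zeta=\zeta_0$, because
\[\Lambda(\zeta_0)=1-q,\qquad z(\zeta_0)=\tau,\qquad z'(0)\zeta_0=\tau J(q)/q.\qedhere\]
\end{proof}

For nonnegative data the lemma has a weighted form that can be iterated.

\begin{proposition}\label{step}
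Let $H$ be as above, with $M>0$. Let $\varrho:(-1,1)\to[0,R]$ be $1$-Lipschitz for $d$. For $g\ge0$, $p>0$ and $0<q<1$,
$$\|e^{qp\sqrt M\varrho}e^{\tau H}g\|\le e^{2p}(1+R\sqrt M)^2\,e^{qM\tau(1+p^2J(q))}\,\|e^{p\sqrt M\varrho}g\|^q\,\|e^{\tau H}g\|^{1-q}.$$
\end{proposition}

\begin{proof}
Let $E_j=\{j\le\sqrt M\varrho<j+1\}$ and $g_i=g\mathbf 1_{E_i}$. Then $\|g_i\|\le e^{-pi}\|e^{p\sqrt M\varrho}g\|$, and $\|e^{\tau H}g_i\|\le\|e^{\tau H}g\|$ by positivity. The sets $E_i$ and $E_j$ are at distance at least $r=(j-i-1)^+/\sqrt M$, and
$$\frac{r^2}{4\tau J(q)}\ge p\sqrt M\,r-p^2M\tau J(q)\ge p(j-i-1)-p^2M\tau J(q).$$
So Lemma \ref{three} bounds $\|e^{qp\sqrt M\varrho}e^{\tau H}g_i\|_{L^2(E_j)}$ by the asserted right-hand side without the factor $(1+R\sqrt M)^2$. That factor bounds the number of pairs $(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take a minimizer in \eqref{vm} and replace $p_m=0$ by a small positive number. Then $q_k=p_k/p_{k-1}\in(0,1)$ and $\Psi_k\le v$ for all $k$. Let $\varrho=\min\{\rho,R\}$, let $B$ be as in Lemma \ref{back}, and put
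$$\mathcal L_k=\frac1{p_k}\log\frac{\|e^{p_k\sqrt M\varrho}u(t_k)\|}B .$$
Since $\varrho=0$ on $\supp u_0$, we have $\mathcal L_0\le0$. Apply Proposition \ref{step} on $(t_{k-1},t_k)$ with $p=p_{k-1}$ and $q=q_k$, and bound $\|u(t_k)\|$ by Lemma \ref{back}. This gives
\begin{multline*}
\mathcal L_k-\mathcal L_{k-1}\le M(t_k-t_{k-1})\Big(\frac1{p_{k-1}}+p_{k-1}J(q_k)\Big)\\
+M(T-t_k)\Big(\frac1{p_k}-\frac1{p_{k-1}}\Big)+C\log\big(2M(1+R)\big).
\end{multline*}
Summation by parts gives
$$\sum_{k=1}^m(T-t_k)\Big(\frac1{p_k}-\frac1{p_{k-1}}\Big)=\sum_{k=1}^m(t_k-t_{k-1})\Big(\frac1{p_{k-1}}-\frac1{p_0}\Big).$$
Hence, up to the logarithmic term, $\mathcal L_m$ is at most $M\sum_k(t_k-t_{k-1})\Psi_k\le vMT$. This is \eqref{main} with $\kappa=p_m$.

Suppose that \eqref{liminf} fails. Then there are $v>v_m$, $0<L<R/v$ and, for a sequence $T\to0$, $m$-step controls with $|\alpha|\le M=L^2/T^2$ and $\|u(T)-u^*\|<\varepsilon$. The right-hand side of \eqref{main} tends to $0$ along this sequence. Thus $\|u^*\|_{L^2(\rho\ge R)}\le\varepsilon$, a contradiction.
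\end{proof}

\subsection{Controls that attain the bound}
The parameters of the construction come from the following lemma, proved in Section \ref{S5}.

\begin{lemma}\label{par}
There are $p_0>\dots>p_{m-1}>p_m=0$ and $\tau_1,\dots,\tau_m>0$ with $\sum\tau_k=1$ such that the numbers
$$q_k=p_k/p_{k-1},\qquad b_k=p_{k-1}^2\chi(q_k)^2,\qquad c_k=1-b_k$$
have the following properties:
\begin{enumerate}
\item[(i)] $\Psi_k=v_m$ for all $k$, and $\sum_k2\tau_kp_{k-1}J(q_k)=v_m$;
\item[(ii)] $\tau_1(1+c_1)=1$, and $\tau_{k+1}(1+c_{k+1})=\tau_kp_k^2J'(q_k)$ for $1\le k<m$;
\item[(iii)] $0\le c_k<1$ for all $k$, and $b_{k+1}<p_k^2\le1+c_{k+1}$ for $1\le k<m$.
\end{enumerate}
\end{lemma}

We shall also use the identity
\begin{equation}\label{J}
J(q)-qJ'(q)=\chi(q)^2,
\end{equation}
which follows by differentiation. With the data of Theorem \ref{T2}, set
$$L=\frac D{v_m},\qquad M=\frac{L^2}{T^2},\qquad h=\frac T{L^2},\qquad s=\frac tT,\qquad y=\frac1L\int_{x_0}^xa^{-1/2}.$$
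We regard $u$ as a function of $(y,s)$, but norms and spatial integrals are still taken with respect to $dx$. For the control $\alpha=MV$ the equation becomes
\begin{equation}\label{sc}
u_s=TAu+h^{-1}Vu,\qquad0<s<1.
\end{equation}
Note that $Ta\,w_x\psi_x=hw_y\psi_y$.

Fix a compact interval $I$ in the range of $y$ that contains $[0,v_m]$ in its interior. The function $Q=(a^{1/4})_{yy}/a^{1/4}$ is bounded on $I$. Let $\tilde u$ be $a^{1/4}$ times the solution obtained by adding $hQ\mathbf 1_I$ to the potential $V/h$. By comparison and a direct computation,
\begin{equation}\label{flat}
\tilde u=(1+O(h))\,a^{1/4}u,\qquad\tilde u_s=h\tilde u_{yy}+h^{-1}V\tilde u\quad\text{for }y\in I.
\end{equation}

\subsubsection*{One static step}
Each step contains a quadratic potential. In it, all classical paths that leave the vertex at the start of the step would come to rest at the end of the step. This prevents an excess from forming.

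Let $\tau>0$, $0\le c<1$, $\mu\ge1$ and $Y\in\R$. Put
$$z=y-Y,\qquad b=1-c,\qquad\omega=\frac\pi{2\tau},\qquad\ell=\frac{2\sqrt b}\omega .$$
Let $\overline V=-\mu$ for $z<0$ and $\overline V=\min\{1,c+\omega^2z^2/4\}$ for $z\ge0$. For $0\le s\le\tau$ define
$$\phi(z,s)=\begin{cases}
\min\{cs+\sqrt{\mu+c}\,|z|,\ c\tau+\mu(\tau-s)\},&z\le0,\\
cs-\frac\omega4z^2\cot\omega s,&0<z<\ell\sin\omega s,\\
s-\int_0^z(1-\overline V(z'))^{1/2}\,dz',&z\ge\ell\sin\omega s.
\end{cases}$$
At $z=\ell\sin\omega s$ the last two expressions both equal $cs-\frac b\omega\sin\omega s\cos\omega s$. The function $\phi$ is bounded and Lipschitz, and
\begin{equation}\label{HJ}
\phi_s=\phi_z^2+\overline V\quad\text{a.e.},\qquad\phi(\cdot,\tau)\equiv c\tau .
\end{equation}
For a polynomial $P$ on $[0,\ell]$ let $\Ab P(z)=\int_0^\tau P(z\sin\omega s)\,ds$. The map $\Ab$ multiplies each monomial by a positive number, so it is a bijection on polynomials. We extend $P$ and $\Ab P$ continuously to $\R$ by constants.

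\begin{lemma}\label{one}
Let $h\le1$, and let $V\le\overline V$ be bounded and static. Let $u^P$ solve \eqref{sc} on $(0,\tau)$, with $V+hP$ in place of $V$ and with initial state $g$. Set $w_0=e^{-\phi(\cdot,0)/h}g$. Then
\begin{gather}
\|e^{-\phi(\cdot,s)/h}u^0(s)\|\le\|w_0\|\qquad(0\le s\le\tau),\label{onea}\\
\|u^P(\tau)-e^{\Ab P}u^0(\tau)\|\le C_P\,e^{c\tau/h}\big(\sqrt h\,\|w_0\|+\|\min\{|z|,1\}\,w_0\|\big),\label{oneb}
\end{gather}
where $C_P$ is independent of $h$, $Y$, $V$ and $g$.
\end{lemma}

\begin{proof}
Estimate \eqref{onea} follows from \eqref{weak} with $\Theta=\phi/h$ and from \eqref{HJ}. To prove \eqref{oneb}, let $s(z)=\omega^{-1}\arcsin\min\{z/\ell,1\}$ and
$$\Pi(z,s)=\begin{cases}
sP(0),&z\le0,\\
\int_0^sP(z\sin\omega s'/\sin\omega s)\,ds',&0<z<\ell\sin\omega s,\\
sP(\ell)+\int_0^{s(z)}\big(P(\ell\sin\omega s')-P(\ell)\big)\,ds',&z\ge\ell\sin\omega s.
\end{cases}$$
This function is continuous and bounded. It solves $\Pi_s=2\phi_z\Pi_z+P$ a.e., and $\Pi(\cdot,\tau)=\Ab P$. The derivative $\Pi_z$ is bounded; in the third region it equals $(P(z)-P(\ell))/(\omega\sqrt{\ell^2-z^2})$ for $z<\ell$. So $\Pi$ is Lipschitz and $|\Pi(z,0)|\le C\min\{|z|,1\}$.

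Let $w=e^{-\phi/h}u^0$ and $w^P=e^{-\phi/h-\Pi}u^P$. By \eqref{weak},
$$\langle w_s,\psi\rangle+T\E(w,\psi)+\int\phi_y(w\psi_y-w_y\psi)+\frac1h\int(\overline V-V)w\psi=0 .$$
By the equation for $\Pi$, the function $w^P$ satisfies the same identity with right-hand side
$$h\int\big[\Pi_y^2w^P\psi-\Pi_y(w^P\psi_y-w^P_y\psi)\big].$$
Recall that $T\E(\psi,\psi)\ge h\|\psi_y\|^2$. Taking $\psi=w^P$ gives
$$\sup_s\|w^P\|^2+h\int_0^\tau\|w^P_y\|^2ds\le C\|w_0\|^2.$$
Now subtract the two identities and take $\psi=w^P-w$. Young's inequality gives
$$\frac d{ds}\|\psi\|^2\le\|\psi\|^2+C\big(h\|w^P\|^2+h^2\|w^P_y\|^2\big).$$
Hence $\|\psi(\tau)\|^2\le C\|\psi(0)\|^2+Ch\|w_0\|^2$, and \eqref{oneb} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The last assertion follows from the first and from \eqref{liminf} with $R\uparrow D$. We prove the first. All limits are taken as $h\to0$.

\medskip\noindent{\bf Step 1:} {\it The first $m-1$ steps of the control.}
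Take the parameters of Lemma \ref{par}. Let $s_k=\tau_1+\dots+\tau_k$, $\omega_k=\pi/(2\tau_k)$ and $\ell_k=2\sqrt{b_k}/\omega_k$. Define $Y_0=0$ and
$$Y_k-Y_{k-1}=2\tau_kp_{k-1}J(q_k)=\ell_k+2p_kq_k\tau_k.$$
Then $Y_m=v_m$ and $Y_m-Y_{m-1}=\ell_m$. We set $\theta_m=\ell_m/v_m$. Thus $\theta_1=1$, and $u^*$ vanishes outside $Y_{m-1}\le y\le Y_m$. For $k<m$ and $s_{k-1}<s<s_k$ let
$$V=\min\{1,c_k+\omega_k^2(y-Y_{k-1})^2/4\}\ \text{ on }(Y_{k-1},Y_k),\qquad V=-1\ \text{ elsewhere}.$$
Let $g=u(s_{m-1})$ be the resulting state.

For $0\le k<m$ put $\sigma_k=1-s_k-(1+c_{k+1})\tau_{k+1}$. Then $\sigma_0=0$, and $\sigma_{k-1}+c_k\tau_k=1-s_k$ for $1\le k\le m$. For $1\le k<m$, Lemma \ref{par}(ii) and \eqref{J} give
\begin{equation}\label{gain}
\sigma_k-\sigma_{k-1}=\tau_k\big(c_k-p_k^2J'(q_k)\big)=\tau_k\big(q_k+(1-q_k)c_k\big)-\tfrac12p_k(Y_k-Y_{k-1}).
\end{equation}
In Steps 2 and 3 we assume $m\ge2$.

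\medskip\noindent{\bf Step 2:} {\it Enough mass arrives.}
We claim that, for every $\delta>0$,
\begin{equation}\label{low}
\liminf h\log\|g\|_{L^2(|y-Y_{m-1}|<\delta)}\ge\sigma_{m-1}.
\end{equation}
Define a path $X$ on each $[s_{k-1},s_k]$, $k<m$, as follows. During a time $(1-q_k)\tau_k$ let
$$X(s)=Y_{k-1}+\ell_k\frac{\sin\omega_k(s-s_{k-1})}{\cos(\pi q_k/2)}.$$
The path then reaches $Y_{k-1}+\ell_k$ with velocity $2p_k$. It keeps this velocity and reaches $Y_k$ at time $s_k$. The integrals of $V(X,s)-\dot X^2/4$ over the two parts are $c_k(1-q_k)\tau_k-p_k\ell_k/2$ and $(1-p_k^2)q_k\tau_k$. By \eqref{gain} their sum is $\sigma_k-\sigma_{k-1}$.

For small $\delta$ let $\zeta=y-X(s)+\delta$. In the tube $|\zeta|<\delta$ consider
$$\underline u=\kappa\exp\Big(\frac{S(s)-\dot X\zeta/2}h\Big)\cos\frac{\pi\zeta}{2\delta}.$$
Between the times $s_k$ it satisfies
$$\underline u_s-h\underline u_{yy}=\frac1h\Big(\dot S+\frac{\dot X^2}4-\frac{\ddot X\zeta}2+\frac{\pi^2h^2}{4\delta^2}\Big)\underline u.$$
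Take $C$ large and independent of $\delta$. Let $S(0)=-C\delta$ and $\dot S=\inf_{|\zeta|<\delta}V-\dot X^2/4-C\delta$, and let $S$ drop by $C\delta$ at each $s_k$. For small $h$, $\underline u$ is then a subsolution of the equation in \eqref{flat}. It vanishes on the sides of the tube and jumps downwards at the times $s_k$. For small $\kappa$ it lies below $\tilde u$ at $s=0$, by the assumption on $u_0$. Hence $\tilde u\ge\underline u$. By dominated convergence $S(s_{m-1})\to\sigma_{m-1}$ as $\delta\to0$, and \eqref{low} follows.

\medskip\noindent{\bf Step 3:} {\it Bounds on the excess.}
Let $\bar y=\min\{y^+,v_m+1\}$. We show by induction on $0\le k<m$ that
\begin{equation}\label{ind}
h\log\|u(s_k)\|\le1-s_k+o(1),\qquad h\log\|e^{p_k\bar y/h}u(s_k)\|\le\sigma_k+p_kY_k+o(1).
\end{equation}
This is clear for $k=0$. To pass from $k-1$ to $k$, use Lemma \ref{one} with $(\tau,c,Y,\mu)=(\tau_k,c_k,Y_{k-1},1)$. If $k=1$ then $\|w_0\|\le\|u_0\|$. For $2\le k\le m$ and any $\mu\ge1$, Lemma \ref{par}(iii) gives
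\begin{equation}\label{wedge}
-\phi(y-Y_{k-1},0)\le\max\{-(\mu+c_k)\tau_k,\ p_{k-1}(\bar y-Y_{k-1})\}.
\end{equation}
In both cases $h\log\|w_0\|\le\sigma_{k-1}+o(1)$. Since $\sigma_{k-1}+c_k\tau_k=1-s_k$, \eqref{onea} gives the first bound in \eqref{ind}.

Next, Proposition \ref{step} with $\varrho=L\bar y$ gives, for every $q\in(0,1)$,
\begin{equation}\label{Fq}
h\log\|e^{qp_{k-1}\bar y/h}u(s_k)\|\le F(q)+o(1),
\end{equation}
where
$$F(q)=q(\sigma_{k-1}+p_{k-1}Y_{k-1})+q\tau_k\big(1+p_{k-1}^2J(q)\big)+(1-q)(1-s_k).$$
By \eqref{gain}, $F(q_k)=\sigma_k+p_kY_k$. This completes the induction.

Now let $k=m-1$. By \eqref{low} and \eqref{Fq}, $F(q)\ge\sigma_k+qp_{k-1}Y_k$ for all $q\in(0,1)$. Equality holds at $q_k$, so $F'(q_k)=p_{k-1}Y_k$. Set $G=e^{(p_k(\bar y-Y_k)-\sigma_k)/h}g$. We apply \eqref{Fq} with $q$ slightly larger than $q_k$ on $y\ge Y_k+\delta$, and with $q$ slightly smaller on $y\le Y_k-\delta$. Together with \eqref{low} and \eqref{ind}, this yields, for every small $\delta>0$,
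\begin{equation}\label{conc}
\lim h\log\|G\|_{L^2(|y-Y_{m-1}|<\delta)}=0,\qquad\limsup h\log\|G\|_{L^2(|y-Y_{m-1}|\ge\delta)}<0.
\end{equation}

\medskip\noindent{\bf Step 4:} {\it Placing the last step.}
Fix $\mu>1$, and write $\tau,c,b,\omega,\ell$ for the parameters with index $m$. From now on $s$ is measured from $s_{m-1}$. We shall choose $Y^h\to Y_{m-1}$, put $z=y-Y^h$, and take
$$V=c+\omega^2z^2/4\ \text{ for }0<z<\ell,\qquad V=-\mu\ \text{ elsewhere}.$$
Let $w_0=e^{-\phi(z,0)/h}g$. We claim that $Y^h$ and $K_h>0$ can be chosen so that $h\log K_h\to\sigma_{m-1}=-c\tau$ and
\begin{gather}
\|w_0\|\le CK_h,\qquad\|\min\{|z|,1\}\,w_0\|=o(K_h),\label{tight}\\
\tilde u\ge\kappa K_h/\sqrt h\qquad\text{at }s=h,\text{ for }0\le z\le\ell\omega h.\label{seed}
\end{gather}

If $m=1$, take $Y^h=0$ and $K_h=\sqrt h$. Then \eqref{tight} holds because $u_0$ is bounded and vanishes for $z>0$. In the variables $(z/h,s/h)$, the equation in \eqref{flat} is the heat equation with a potential bounded by $\mu$. So \eqref{seed} follows from the lower bound on $u_0$, by comparison with a Dirichlet problem on a fixed interval.

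If $m\ge2$, let $p=p_{m-1}$ and fix a small $\delta_0>0$. Among the $O(1/h)$ intervals $jh<y<(j+1)h$ that meet $\{|y-Y_{m-1}|<\delta_0\}$, choose one on which the $L^2$ norm of $G$ is largest. Call it $(Y^h,Y^h+h)$, and let $K_h$ be the $L^2$ norm of $g$ on it. By \eqref{conc}, $Y^h\to Y_{m-1}$ and $h\log K_h\to\sigma_{m-1}$.

On each of these intervals, the norm of $e^{pz/h}g$ is at most $e^pK_h$. Since $\sqrt b<p<\sqrt{\mu+c}$, we have $-\phi(z,0)\le pz-\kappa|z|$ for $|z|\le2\delta_0$. Summing over the intervals, we find that the norms of $w_0$ and $zw_0$ on $\{|y-Y_{m-1}|<\delta_0\}$ are $O(K_h)$ and $O(hK_h)$. On the complement, the norm of $w_0$ is exponentially smaller than $K_h$. This follows from \eqref{wedge} with $k=m$, which holds up to $o(1)$ after the shift to $Y^h$, from \eqref{ind} and \eqref{conc}, and from
$$1-s_{m-1}-(\mu+c)\tau=\sigma_{m-1}-(\mu-1)\tau<\sigma_{m-1}.$$
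This proves \eqref{tight}. At $s=0$, the supremum of $\tilde u$ over $0<z<h$ is at least $\kappa K_h/\sqrt h$. The parabolic Harnack inequality for bounded potentials \cite{AS}, in the variables $(z/h,s/h)$, bounds this supremum by a constant times the infimum of $\tilde u$ over the set in \eqref{seed}. It applies because the solution exists before $s=0$. So \eqref{seed} holds.

\medskip\noindent{\bf Step 5:} {\it The final profile.}
Let $Z_h=e^{c\tau/h}K_h$, so that $h\log Z_h\to0$, and let $U_h=u^0(\tau)/Z_h$. By \eqref{onea} and \eqref{tight}, $\|U_h\|\le C_0$ for a constant $C_0$. In the region $0<z<\ell\sin\omega s$ define $W$ by
$$\tilde u=K_h(\sin\omega s)^{-1/2}e^{\phi/h}\,W(\xi,\vartheta),\qquad\xi=\frac z{\sin\omega s},\qquad\vartheta=-\frac h\omega\cot\omega s.$$
Then \eqref{flat} becomes $W_\vartheta=W_{\xi\xi}$ for $0<\xi<\ell$ and $\vartheta\le0$. By \eqref{onea} and \eqref{tight}, $\int_0^\ell W^2d\xi\le C$ for all $\vartheta$. By \eqref{seed}, $W\ge\kappa$ at the time $\vartheta=-\frac h\omega\cot\omega h$, which tends to $-\omega^{-2}$.

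Since $W\ge0$, comparison gives $W(\xi,0)\ge\kappa\sin(\pi\xi/\ell)$. Interior estimates for the heat equation bound $W(\cdot,0)$ in $C^1_{\rm loc}(0,\ell)$. Moreover $W(z,0)=(1+O(h))a^{1/4}U_h$. So every sequence $h\to0$ has a subsequence along which $U_h$ converges, locally uniformly in $Y_{m-1}<y<Y_m$, to a continuous function $U>0$. We work along this subsequence.

\medskip\noindent{\bf Step 6:} {\it Steering the system to $u^*$.}
Choose a continuous $u^{**}\ge0$ with compact support in $Y_{m-1}<y<Y_m$ and $\|u^{**}-u^*\|<\varepsilon/2$. Let $\Gamma(z)=(u^{**}/U)(Y_{m-1}+z)$, extended by zero. By the Weierstrass theorem there is a polynomial $P$ with $|e^{\Ab P}-\Gamma|<\varepsilon/(4C_0)$ on $[0,\ell]$, and hence on $\R$. Since $\Gamma(y-Y^h)U_h\to u^{**}$ uniformly, \eqref{oneb} and \eqref{tight} give
$$\limsup\|u^P(\tau)/Z_h-u^*\|\le3\varepsilon/4.$$
The function $u^P(\tau)/Z_h$ is the final state produced by using
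$$\alpha=M\big(V+hP-h\tau^{-1}\log Z_h\big)$$
as the last static step. The whole control has $m$ steps and amplitude at most $(\mu+o(1))M$. The sequence in Step 5 was arbitrary, so $\limsup_{T\to0}T^2\Cost_m(T,\varepsilon)\le\mu L^2$. Letting $\mu\downarrow1$ completes the proof.
\end{proof}

\begin{remark}\label{super}
Estimate \eqref{main} does not extend to superlinear absorption, which removes the excess by itself. Let $f=-u|u|$ and $\alpha\equiv M=L^2/T^2$, with $a$ and $u_0$ as in Theorem \ref{T2} and $L$ so small that the range of $y$ contains $[0,2]$. Then $0\le u\le M$ for small $T$. The function $\underline u$ of Step 2, with $V=1$ and $X=2s$, is bounded. So the absorption changes its equation only by $O(h)\underline u$, and it remains a subsolution. Hence $\liminf h\log\|u(T)\|_{L^2(\rho\ge R)}\ge0$ for all $R<2L$, and \eqref{main} fails for every $v<2$.
\end{remark}

\section{Energy balance models in climate science}\label{S4}
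In the zonally averaged Budyko--Sellers model (see \cite[Section 4]{F}), $x$ is the sine of the latitude and $a=1-x^2$. Then $\xi_a=\operatorname{artanh}$, so (Deg) holds, and $d$ is the difference in latitude. With a Lipschitz coalbedo and a linear emission law, the deviation $u$ of the temperature from a reference solution satisfies an equation whose nonlinearity obeys (Lip). The term $\alpha u$ is then a feedback on this anomaly.

Suppose that a warm anomaly must be produced, in a short time $T$, at $D$ radians of latitude from an initial warm anomaly. By Theorem \ref{T1}, a feedback that is never readjusted needs a gain of at least $(1-o(1))\pi^2D^2/(16T^2)$. With $m-1$ readjustments the constant $\pi^2/16$ becomes $v_m^{-2}$, and this is exact for the data of Theorem \ref{T2}.

\subsubsection*{Related open problems}
For $m\ge2$, Theorem \ref{T2} requires the target to be concentrated near its farthest point. For a target that fills all of $[x_0,x_1]$ the lower bound holds, but we do not know the exact constant. The optimal cost under superlinear absorption is also left open.

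\section{Appendix: The minimax problem}\label{S5}
Since $0\le\chi\le2/\pi$, \eqref{J} gives $qJ'=q^2+\chi(2/\pi-\chi)>0$ on $(0,1]$. With $\lambda=1-q$ we also have
\begin{equation}\label{K}
\frac{J(q)}q=1-\lambda+\frac2\pi\tan\frac{\pi\lambda}2\ge1.
\end{equation}

\begin{proof}[Proof of Lemma \ref{par}]
Set $J(q)=q$ and $\chi(q)=0$ for $q\ge1$. Then $J$ is $C^1$, $J'>0$ on $(0,\infty)$, and \eqref{J} still holds. We minimize $\max_k\Psi_k$ over all $(p_0,\dots,p_{m-1})\in(0,\infty)^m$, with $p_m=0$. Since $J\ge4/\pi^2$, a bound on $\Psi_1$ confines $p_0$ to a compact set, and a bound on $\Psi_k$ then confines $p_{k-1}$. So a minimizer exists.

At a minimizer, some convex combination of the gradients of the maximal $\Psi_k$ vanishes. Let $\tau_k$ be its coefficients, with $\tau_k=0$ if $\Psi_k$ is not maximal. By \eqref{J}, the partial derivatives of $2/p_{k-1}+p_{k-1}J(p_k/p_{k-1})$ with respect to $p_{k-1}$ and $p_k$ are $-(1+c_k)/p_{k-1}^2$ and $J'(q_k)$. So the condition $\sum\tau_k\nabla\Psi_k=0$ is exactly (ii). By induction, (ii) gives $\tau_k>0$ and $1+c_k>0$. In particular all the $\Psi_k$ are equal.

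Next we show that $p_k$ is strictly decreasing. Suppose that $p_k>p_{k+1}$, as is true for $k=m-1$. If $p_{k-1}\le p_k$, then
$$\Psi_k+\frac1{p_0}=\frac2{p_{k-1}}+p_k\ge\frac2{p_k}+p_k>\Psi_{k+1}+\frac1{p_0},$$
which is impossible. So $p_{k-1}>p_k$. Hence the minimizer is admissible in \eqref{vm}, and $\Psi_k=v_m$. The function $\sum\tau_k\Psi_k$ is stationary under dilations of $(p_0,\dots,p_{m-1})$. Its homogeneous parts of degrees $1$ and $-1$ are therefore equal, which completes (i).

For (iii), note that $0<b_k\le4p_{k-1}^2/\pi^2$. Let $\eta_k=(\tau_{k+1}+\dots+\tau_m)/\tau_k\ge0$. By (ii), $c_1=\eta_1\ge0$ and
$$\eta_k(1+c_{k+1})=p_k^2J'(q_k)(1+\eta_{k+1})\qquad(1\le k<m).$$
If $p_k\ge1$, then \eqref{J} and \eqref{K} give
$$J'(q_k)\ge1-\chi(q_k)^2/q_k>1-p_k^2\chi(q_k)^2/q_k^2=c_k.$$
If also $\eta_k\le c_k$, it follows that $p_k^2(1+\eta_{k+1})<1+c_{k+1}$. This gives both $p_k^2<1+c_{k+1}$ and $0\le\eta_{k+1}<c_{k+1}$. By induction, these inequalities hold as long as $p_k\ge1$. For the remaining $k$ we have $p_k<1$, so $b_{k+1}<1$ and $p_k^2<1<1+c_{k+1}$.
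\end{proof}

\begin{proof}[Proof of Proposition \ref{size}]
The minimum is attained by the previous proof, and $v_1=\min_{p>0}(1/p+4p/\pi^2)=4/\pi$. Let $m\ge2$. By \eqref{K}, $\Psi_k\ge2/p_{k-1}+p_k-1/p_0$. Averaging with the weights $2^{-k}$ for $k<m$ and $2^{1-m}$ for $k=m$ gives
$$\max_k\Psi_k\ge\sum_{k=1}^{m-1}2^{-k}(p_k+1/p_k)\ge2-4\cdot2^{-m}.$$

For the other bound take $p_k=n_k/(n_k+1)$ with $n_k=3(2^{m-k}-1)$. Then $\Psi_m+1/p_0=8/3+3/\pi^2<3$. Let $k<m$ and $n=n_k\ge3$. We have $n_{k-1}=2n+3$ and $1-q_k\le1/(n+1)\le1/4$. By \eqref{K} and the power series of the tangent, $J(q)/q\le1+\lambda^3$ for $\lambda\le1/4$. Hence
$$\Psi_k+\frac1{p_0}\le3+\frac2{2n+3}-\frac1{n+1}+\frac1{(n+1)^3}\le3.$$
So $v_m\le3-1/p_0=2-1/n_0\le2-\frac13\,2^{-m}$.
\end{proof}

\end{document}
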